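# Exact Learning of Action Models: When Belief States Stay Compact

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns an action model exactly must represent every model consistent with its history. We determine when this is possible in space polynomial in the number $m$ of actions, however long the history.

With unrestricted observations and no dead ends, it is possible exactly when the effects generate a permutation group of prime-power order. For these groups we give a polynomial-time update that retains $O(m^d)$ observations, where $d+1$ is the Loewy length of the permutation module. We prove this exponent optimal for every such group. For the other nilpotent groups, the size is governed by matching vector families. All remaining effects need exponential space.

When every fluent is observed periodically, conditional effects admit compact belief states exactly when the fluents that may be hidden induce an acyclic causal graph. We find the exact exponent in this case too.

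## 1 Introduction

An agent in an unfamiliar, partially observable world may act for much longer than it can afford to record. Shahaf, Chang, and Amir (2006) give two exact representations of what such an agent knows. Their DAG representation handles all deterministic actions, but grows at every step. Their CNF representation stays compact indefinitely, provided that the actions are STRIPS and each fluent is observed every $k$ steps.

We ask which domains allow *any* exact representation to stay compact indefinitely. We answer this twice, dropping a different assumption of the CNF result each time.

First, we drop the assumption on observations (Sections 3 and 4). The answer depends on arithmetic. Suppose that actions turn a safe's dial by unknown amounts, and the agent learns only that its guesses at the combination are wrong. With five positions it must retain $\Theta(m^4)$ observations, and with seven positions $\Theta(m^6)$. With six positions no polynomial suffices, although the growth is subexponential. Our main technical result gives the exact exponent for every group of prime-power order, commutative or not.

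Second, we keep periodic observations and allow conditional effects, unknown preconditions, and failures (Section 5). The exponent is then one more than the weight of a heaviest path in the causal graph. Two fluents that influence each other already force exponential space, even if both are observed every second step.

**Related Work** Amir (2005) and Amir and Chang (2008) study actions that map states 1:1. Their size bound for these actions relies on a $k$-CNF approximation. Our results tell when an approximation is unavoidable. Later work gives version spaces for observed states (Aineto & Scala 2024) and sample bounds for safe models under partial observability (Le, Juba, & Stern 2024). We know of no earlier characterization of indefinite compactness.

Several of our tools are known:

- Our count of observations is the non-redundancy of a constraint family (Bessiere, Carbonnel, & Katsirelos 2020).
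- Keeping a basis of low-degree polynomials is a standard sparsification method (Jansen & Pieterse 2019).
- Products in nilpotent groups have low degree, while commutators in other groups express long conjunctions (Higman 1967; Barrington, Straubing, & Thérien 1990).
- Ivanyos (2007), extending Friedl et al. (2003), solves random disequations in abelian $p$-groups by linearization.
- Alperin (1988) describes the Loewy structure of permutation modules using the theory of Jennings (1941).

Our contribution is the two classifications and the matching exponents. The bounds on matching vector families that we use are quoted from the literature.

## 2 A Compactness Problem

EXAMPLE In the Safe world of Shahaf, Chang, and Amir, the action `CHANGE` permutes the right combination. Give the safe $m$ such actions, each with an unknown effect. An unsuccessful `TRY` tells the agent that one combination is currently wrong. We want to know how many of these failures it has to remember.

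**Definition 2.1** *An **effect system** is a tuple $\langle S,G,s_0\rangle$.*

- *$S$ is a finite set of at least two states, and $s_0\in S$ is the initial state.*
- *$G$ is a set of maps $S\to S$ that contains the identity $1$ and is closed under composition.*
- *Every state is taken to every other state by some member of $G$.*

*For a set $A$ of $m$ actions, a **model** is a map $R:A\to G$.*

We write $sg$ for the result of applying $g$ to $s$. We extend $R$ to words by $R(a_1\cdots a_t)=R(a_1)\cdots R(a_t)$. The effect system is fixed and $m$ grows, so constants may depend on the system.

**Definition 2.2** *A **trace** is a sequence $\langle a_i,o_i\rangle_{0<i\le t}$ with $a_i\in A$ and $o_i\subseteq S$. A model $R$ **satisfies** the $i$th observation if $s_0R(a_1\cdots a_i)\in o_i$. It is **consistent** if it satisfies all of them. The **transition belief state** is*
$$\{\langle s_0R(a_1\cdots a_t),R\rangle \mid R\text{ is consistent}\}.$$

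This is the semantics of Simultaneous Learning and Filtering (SLAF), with a sentence identified with the set of states where it holds. To *drop* an observation is to replace it by $S$. We consider only traces that have a consistent model.

**Definition 2.3** *An observation is **essential** if some model violates it and satisfies all other observations in the trace.*

- *$N(m)$ is the largest number of essential observations in a trace.*
- *$B(m)$ is the binary logarithm of the number of distinct belief states.*

*The system is **indefinitely compact** if $B(m)$ is bounded by a polynomial.*

Dropping inessential observations one at a time leaves at most $N(m)$ observations and preserves the belief state. Up to rounding, $B(m)$ is the number of bits in the best exact representation. Dropping different sets of essential observations gives different belief states, and a belief state pairs each model with at most one state. Hence
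$$N(m)\le B(m)\le |G|^m\log_2(|S|+1).\tag{1}$$

Two of our conventions cost no generality. An unknown initial state is simulated by one extra action executed at the start. If the permitted effects include $1$ but only generate $G$, our upper bounds are inherited. The lower bounds then hold with $\lfloor m/|G|\rfloor$ in place of $m$, since a block of $|G|$ actions can produce any effect in $G$.

EXAMPLE (CONT.) The results below give the following sizes.

| Possible effects of an action | $N(m)$ |
|---|---|
| Toggle any subset of $r$ locks | $\Theta(m^r)$ |
| Rotate a dial with $q$ positions, $q$ a prime power | $\Theta(m^{q-1})$ |
| Rotate a dial with 6 positions | between $e^{\Omega(\log^2m/\log\log m)}$ and $e^{O(m/\log m)}$ |
| Permute 3 combinations arbitrarily | $2^{\Theta(m)}$ |
| Add, delete, or keep one fluent | $2^{\Theta(m)}$ |

## 3 Update of Belief States over $p$-Groups

In this section $G$ is a *$p$-group*: a group of permutations whose order is a power of the prime $p$.

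Let $\mathbb F_p[S]$ be the space of formal linear combinations of states modulo $p$. The group algebra $\mathbb F_p[G]$ acts on it from the right. Let $I$ be the ideal of $\mathbb F_p[G]$ spanned by the elements $g-1$. Some power of $I$ is zero (Jennings 1941).

**Definition 3.1** *The **degree** $d$ of the system is the largest $j$ such that $s(g_1-1)\cdots(g_j-1)\ne0$ for some $s\in S$ and $g_1,\dots,g_j\in G$.*

The number $d+1$ is called the Loewy length of $\mathbb F_p[S]$. For a dial with $q=p^e$ positions, the module is $\mathbb F_p[z]/(z-1)^q$, so $d=q-1$. For $r$ independent toggles, $d=r$.

For each $a\in A$ and $g\ne1$ we use an action proposition $x_{a,g}$. Its value at a model $R$ is $1$ if $R(a)=g$, and $0$ otherwise.

**Algorithm Overview (see Figure 1):** As in DAG-SLAF, we maintain explanations and a knowledge base. Here both consist of polynomials over $\mathbb F_p$. The explanations form a vector $expl=\sum_s expl_s\cdot s$, where $expl_s$ indicates the models that put the world in state $s$.

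> PROCEDURE POLY-SLAF$(\langle a_i,o_i\rangle_{0<i\le t})$
>
> 1. $expl:=s_0$; $\;kb:=\emptyset$
> 2. **for** $i=1,\dots,t$ **do**
> 3. $\quad expl:=expl\cdot\big(1+\sum_{g\ne1}x_{a_i,g}(g-1)\big)$
> 4. $\quad bad:=\sum_{s\notin o_i}expl_s$
> 5. $\quad$ **if** $bad$ is outside the linear span of $kb$ **then** add it to $kb$
> 6. **return** $expl,\ kb$
>
> Figure 1: *POLY-SLAF*

**Correctness of the Algorithm:**

**Theorem 3.2** *The belief state consists of the pairs $\langle s,R\rangle$ such that $expl_s(R)=1$ and every member of $kb$ vanishes at $R$. All these polynomials have degree at most $d$. Both $|kb|$ and $N(m)$ are $O(m^d)$.*

PROOF At a model $R$, the factor in line 3 evaluates to $R(a_i)$. Thus $expl$ evaluates to the current state under $R$. The polynomial $bad$ evaluates to $1$ if $R$ violates $o_i$, and to $0$ otherwise. A discarded polynomial vanishes wherever all members of $kb$ do. This proves the first claim.

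Expand the product of the factors from line 3. A term containing $j$ variables has coefficient $s_0(g_1-1)\cdots(g_j-1)$, which is zero for $j>d$. So all the polynomials lie in a space of dimension
$$\Delta=\binom{m(|G|-1)+d}{d}=O(m^d).$$

The members of $kb$ are linearly independent. So are the polynomials of the essential observations, since each is nonzero at a model where the others vanish. ∎

COMPLEXITY With $kb$ in echelon form, the space and the time per step are $O(\Delta^2)$, independently of $t$. A domain may have many independent components, with each observation a conjunction of sentences about single components. We then run one copy per component, and the costs add.

**Inference** Suppose the agent is asked whether $o$ holds and is then told the answer. If the polynomial $bad$ for $o$, or for its complement, lies in the span of $kb$, the agent answers with certainty. Otherwise it abstains, and the answer enlarges $kb$.

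This agent never errs and abstains $O(m^d)$ times in its life. Any agent that never errs must abstain on every essential observation. By Theorem 4.3 below, unlimited inference improves the worst-case count by at most a constant factor.

## 4 Sizes of Belief States

The lower bounds in this section use only observations of the form "the state is not $y$", which a failed test provides.

**Definition 4.1** *A **test family** of size $n$ consists of words $w_1,\dots,w_n$ and models $R_1,\dots,R_n$ such that $s_0R_j(w_i)\ne s_0R_i(w_i)$ whenever $j\ne i$. The largest size of a test family is $T(m)$.*

**Lemma 4.2** *If $G$ is a group, then $T(m)-1\le N(m)\le T(m)$. The set of consistent models of any trace can be described in $O(m\,T(m))$ bits.*

PROOF Given a test family, do the following for each $i<n$. Execute $w_i$, observe that the state is not $s_0R_i(w_i)$, and execute $w_i$ another $|G|-1$ times. This returns every model to $s_0$. The model $R_n$ is consistent, and for $i<n$ the model $R_i$ violates only the $i$th test. So $N(m)\ge n-1$.

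Conversely, take the prefixes of a trace that end at its essential observations. Together with the models witnessing that they are essential, they form a test family.

Let $X$ be the set of consistent models. Choose a minimal $Y\subseteq X$ such that, for every word $w$, the sets of states $s_0Y(w)$ and $s_0X(w)$ are equal. By minimality, each member of $Y$ reaches, on some word, a state that no other member reaches. Hence $|Y|\le T(m)$.

A model $R$ belongs to $X$ exactly when $s_0R(w)\in s_0Y(w)$ for all $w$. Necessity follows from the choice of $Y$. For sufficiency, take $w$ to be each prefix of the trace. Thus $Y$ determines $X$, and each member of $Y$ takes $O(m)$ bits. ∎

We write $[g,h]=g^{-1}h^{-1}gh$. Commutators of weight $w$ are defined by $[g_1]=g_1$ and $[g_1,\dots,g_w]=[[g_1,\dots,g_{w-1}],g_w]$. A commutator equals $1$ if any argument equals $1$. Commutators of actions are executable words, because an inverse is a $(|G|-1)$th power.

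### 4.1 The Exact Exponent for $p$-Groups

**Theorem 4.3** *If $G$ is a $p$-group and the system has degree $d$, then $N(m)=\Theta(m^d)$. Moreover, $B(m)$ is $\Omega(m^d)$ and $O(m^{d+1})$.*

INTUITION: We need a word that reaches a distinguished state only if $d$ separate guesses about the model are all right. A commutator of weight $w$ checks $w$ guesses. A counter with $p^e$ positions checks $p^e-1$ commutators. We show that the state space decomposes into such counters, with enough capacity for all $d$ guesses.

We use the following facts from Jennings (1941) and Quillen (1968). Put $D_i=\{g\in G\mid g-1\in I^i\}$ and $L=\bigoplus_{i\ge1}D_i/D_{i+1}$.

**(J1)** $L$ is a graded restricted Lie algebra over $\mathbb F_p$. Its bracket is induced by group commutators. Its $p$-map $\pi$ is induced by $g\mapsto g^p$ on homogeneous elements, and multiplies degrees by $p$. The elements of degree one generate $L$ under linear combinations, brackets, and $\pi$.

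**(J2)** Let $b_1,\dots,b_n\in G$ represent a homogeneous basis of $L$, in any order, with degrees $\delta_1,\dots,\delta_n$. For every $j\ge0$, the products
$$(b_1-1)^{\epsilon_1}\cdots(b_n-1)^{\epsilon_n},\qquad 0\le\epsilon_i<p,\quad \textstyle\sum_i\epsilon_i\delta_i\ge j,$$
form a basis of $I^j$, where $I^0=\mathbb F_p[G]$.

The freedom to choose the order follows from Quillen's identification of $\bigoplus_j I^j/I^{j+1}$ with the restricted enveloping algebra of $L$, together with the restricted Poincaré–Birkhoff–Witt theorem (Jacobson 1962, Ch. V).

We also use the axioms of a restricted Lie algebra over $\mathbb F_p$. They give $\operatorname{ad}\pi(x)=(\operatorname{ad}x)^p$ and $\pi(\lambda x)=\lambda\pi(x)$. They also say that $\pi(x+y)-\pi(x)-\pi(y)$ is a combination of iterated brackets of $x$ and $y$.

**Lemma 4.4 (Counter Decomposition)** *There are $c_1,\dots,c_r\in G$ and positive integers $w_j,e_j$ such that:*

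1. *Each $c_j$ is a product of commutators of weight $w_j$.*
2. *The states $s_0c_1^{n_1}\cdots c_r^{n_r}$ with $0\le n_j<p^{e_j}$ are distinct.*
3. *$d\le\sum_jw_j(p^{e_j}-1)$.*

PROOF Let $\Lambda$ be the subspace of $L$ generated from degree one by brackets alone. We first show that $\pi$ is linear modulo $\Lambda$.

Let $L'$ be the span of the elements $\pi^k(\ell)$ with $\ell\in\Lambda$ and $k\ge0$. Applying $\operatorname{ad}\pi(x)=(\operatorname{ad}x)^p$ to each argument shows that the bracket of two such elements lies in $\Lambda$. So $[L',L']\subseteq\Lambda$, and the formula for $\pi(x+y)$ shows that $L'$ is closed under $\pi$. By (J1), $L'=L$. Hence $[L,L]\subseteq\Lambda$, and $\pi$ is linear modulo $\Lambda$.

Let $H$ be the stabilizer of $s_0$, and put
$$L_H=\bigoplus_i(H\cap D_i)D_{i+1}/D_{i+1}.$$
Then $|H|=p^{\dim L_H}$, and $\pi$ takes homogeneous elements of $L_H$ into $L_H$. Define
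$$M_{-1}=L_H,\qquad M_0=L_H+\Lambda,\qquad M_{k+1}=M_k+\pi(M_k)\quad(k\ge0).$$
By linearity modulo $\Lambda$, these are graded subspaces, and $\pi(M_{k-1})\subseteq M_k$ for all $k\ge0$. Since $L'=L$, they eventually equal $L$.

Therefore $\pi$ induces linear surjections $M_k/M_{k-1}\to M_{k+1}/M_k$. Composing them gives surjections
$$\phi_k:M_0/L_H\to M_k/M_{k-1},$$
where $\phi_k$ is induced by $\pi^k$. The kernels of these maps increase from zero to the whole space. They are graded because $\phi_k$ multiplies degrees by $p^k$.

Choose a homogeneous basis of $M_0/L_H$ that contains a basis of each kernel. Represent it by $\ell_1,\dots,\ell_r\in\Lambda$, of degrees $w_1,\dots,w_r$. Let $e_j$ be the least $k$ with $\phi_k(\ell_j)=0$. For each $k$, the elements $\pi^k(\ell_j)$ with $e_j>k$ give a basis of $M_k/M_{k-1}$. Consequently
$$\{\pi^k(\ell_j)\mid 1\le j\le r,\ 0\le k<e_j\}$$
gives a basis of $L/L_H$.

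Each $\ell_j$ is a sum of left-nested brackets of $w_j$ elements of degree one. It is therefore represented by a product $c_j$ of commutators of weight $w_j$. This gives part 1. The element $c_j^{p^k}$ represents $\pi^k(\ell_j)$ and has degree $w_jp^k$.

Apply (J2) to the following list: first, elements of $H$ representing a homogeneous basis of $L_H$; then $c_1,c_1^p,\dots,c_1^{p^{e_1-1}}$; then the corresponding powers of $c_2$; and so on.

Take $j=0$ in (J2). By the binomial theorem, the products $b_1^{\epsilon_1}\cdots b_n^{\epsilon_n}$ span $\mathbb F_p[G]$. Their number equals its dimension, so they list every element of $G$ once. The $|H|$ products that use only the first part of the list are exactly the elements of $H$. Thus every element of $G$ has a unique expression
$$h\,c_1^{n_1}\cdots c_r^{n_r},\qquad h\in H,\quad 0\le n_j<p^{e_j}.$$
Different tuples $(n_j)$ give different cosets of $H$, which proves part 2.

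Finally, transitivity gives $\mathbb F_p[S]\,I^j=s_0I^j$. A product in (J2) that uses the first part of the list begins with a factor $h-1$ for some $h\in H$, and so annihilates $s_0$. Every other product has
$$\sum_i\epsilon_i\delta_i\le\sum_j\sum_{k<e_j}(p-1)w_jp^k=\sum_jw_j(p^{e_j}-1).$$
All higher powers of $I$ therefore annihilate $\mathbb F_p[S]$. This proves part 3. ∎

PROOF OF THEOREM 4.3 For each $j$, create $p^{e_j}-1$ *gates* of type $j$, each with $w_j$ *slots*. The total number $d'$ of slots is at least $d$. Write
$$c_j=\prod_{u=1}^{U_j}[g_{j,u,1},\dots,g_{j,u,w_j}].$$

Give every slot $n$ *candidates*. A candidate for slot $i$ of a gate of type $j$ is a tuple of $U_j$ fresh actions. It is *on* if its $u$th action has effect $g_{j,u,i}$ for every $u$. It is *off* if all its actions have effect $1$. The construction uses $O(n)$ actions, so we may take $n=\Omega(m)$.

A vector $x\in\{1,\dots,n\}^{d'}$ selects one candidate in each slot. Let $R_x$ turn the selected candidates on and all others off. For each gate of type $j$, substitute the selected actions into the expression for $c_j$. Concatenate the resulting words in order of type, and call the result $w_x$.

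Under $R_y$, a gate of type $j$ in $w_x$ evaluates to $c_j$ if $x$ and $y$ agree on all its slots. Otherwise each of its commutators has an argument equal to $1$, and the gate evaluates to $1$. Hence
$$s_0R_y(w_x)=s_0c_1^{n_1}\cdots c_r^{n_r},$$
where $n_j\le p^{e_j}-1$ counts the gates of type $j$ on which $x$ and $y$ agree.

By Lemma 4.4(2), this state equals $s_0R_x(w_x)$ only if every $n_j$ is maximal, that is, only if $y=x$. We have a test family of size $n^{d'}=\Omega(m^d)$. Lemma 4.2 and Theorem 3.2 give $N(m)=\Theta(m^d)$.

The lower bound on $B$ follows from (1). For the upper bound, describe the consistent models by Lemma 4.2, and the current state by the $O(m^d)$ coefficients of $expl$. ∎

### 4.2 Several Primes

A finite group is *nilpotent* if it is a direct product of $p$-groups for distinct primes.

A *matching vector family* in $\mathbb Z_q^n$ is a list of pairs $u_i,v_i$ such that $u_i\cdot v_j=0$ exactly when $i=j$. Let $\mathrm{MV}(q,n)$ be the largest size of such a family. For fixed $q$ with $r\ge2$ distinct prime divisors,
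$$\exp\Omega\!\left(\frac{(\log n)^r}{(\log\log n)^{r-1}}\right)\le \mathrm{MV}(q,n)\le\exp O\!\left(\frac n{\log n}\right).\tag{2}$$

The lower bound is due to Grolmusz (2000). Bhowmick, Dvir, and Lovett (2014, Theorem 2) derived the upper bound from the polynomial Freiman–Ruzsa conjecture over $\mathbb Z_q$. Gowers, Green, Manners, and Tao (2024) proved that conjecture. Any sharper bound on $\mathrm{MV}$ carries over to the next theorem.

**Theorem 4.5** *Let $G$ be a nilpotent group whose order has at least two prime divisors, and let $q$ be their product. Then*
$$\mathrm{MV}(q,m)-1\le N(m)\le \mathrm{MV}(q,m^{O(1)}).$$
*If $G$ is cyclic, then*
$$\mathrm{MV}(|G|,m)-1\le N(m)\le\mathrm{MV}(|G|,m+1),$$
*and $B(m)$ is superpolynomial but at most $\exp O(m/\log m)$.*

PROOF We bound $T(m)$ and apply Lemma 4.2.

The center of $G$ contains an element $z$ of order $q$. A central element that fixes $s_0$ fixes every state $s_0g$, and so is the identity. Thus $s_0z^k=s_0$ exactly when $q$ divides $k$.

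Given a matching vector family in $\mathbb Z_q^m$, let $R_j(a_l)=z^{v_j[l]}$. Let $w_i$ execute each action $a_l$ exactly $u_i[l]$ times. Then $s_0R_j(w_i)=s_0z^{u_i\cdot v_j}$, so we obtain a test family. For cyclic $G$, the same argument works with a generator in place of $z$.

For the upper bound, write $G=\prod_pG_p$. The stabilizer of $s_0$ is the product of its Sylow subgroups. Hence $S=\prod_pS_p$, with $G_p$ acting transitively on $S_p$.

Take a test family, and put $y_i=s_0R_i(w_i)$. Apply Theorem 3.2 to $S_p$ and the word $w_i$. The polynomial $1-expl_y$, where $y$ is the $p$-component of $y_i$, has bounded degree. It vanishes at $R$ exactly when $s_0R(w_i)$ and $y_i$ have the same $p$-component.

Let $u_i^{(p)}$ be the coefficient vector of this polynomial, and let $v_j^{(p)}$ list the values of the monomials at $R_j$. Pad these vectors to a common length $m^{O(1)}$, and combine the primes by the Chinese remainder theorem. The resulting inner product is zero modulo $q$ exactly when all components agree, that is, when $i=j$.

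For cyclic $G$, identify both $S$ and $G$ with $\mathbb Z_{|G|}$, and $s_0$ with $0$. Let $u_i$ list the action counts of $w_i$, followed by $-y_i$. Let $v_j$ list the values of $R_j$, followed by $1$. This is a matching vector family of dimension $m+1$.

In the cyclic case, the action counts modulo $|G|$ determine the current state under every model. The bounds on $B$ now follow from (1), (2), and Lemma 4.2. ∎

### 4.3 All Other Effects

**Theorem 4.6** *If $G$ is not a nilpotent group, then $N(m)$ and $B(m)$ are $2^{\Theta(m)}$.*

PROOF By (1), a lower bound on $N$ suffices.

Suppose first that $G$ is a group. Since it is not nilpotent, for $r=\lfloor(m-1)/2\rfloor$ there is a commutator $g=[g_1,\dots,g_r]\ne1$. Choose $s$ with $sg\ne s$. Use an action $b$ and actions $a_{i,0},a_{i,1}$ for $1\le i\le r$.

For $x\in\{0,1\}^r$, let $R_x(a_{i,x_i})=g_i$ and $R_x(a_{i,1-x_i})=1$, and let $R_x(b)$ take $s_0$ to $s$. The word $b\,[a_{1,x_1},\dots,a_{r,x_r}]$ leads to $sg$ under $R_x$, and to $s$ under every other $R_y$. So $T(m)\ge2^r$.

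Suppose now that $G$ is not a group. Then it contains a non-injective map, and some power $e$ of that map satisfies $e^2=e\ne1$. Choose $s$ with $se\ne s$.

Reserve two actions $b,b'$. In all the models below, $b$ takes $s_0$ to $s$. The effect of $b'$ is $e$ followed by a map taking $se$ to $s_0$, so $b'$ takes both $s$ and $se$ to $s_0$. Let $A'$ be the remaining actions. For $J\subseteq A'$, let $R_J$ assign $e$ to the actions in $J$ and $1$ to the rest of $A'$.

For each $J'\subseteq A'$ of size $\lfloor|A'|/2\rfloor$, execute $b$ and the actions of $J'$, observe that the state is not $s$, and execute $b'$. The model $R_J$ passes this test exactly when $J\cap J'\ne\emptyset$. So $R_{A'}$ is consistent, and $R_{A'\setminus J'}$ violates only the test for $J'$. All $2^{\Omega(m)}$ tests are essential. ∎

**Corollary 4.7** *An effect system is indefinitely compact if and only if its effects form a $p$-group.*

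## 5 Periodic Observations

We now return to transition rules. Fix a set $P$ of fluents and a vocabulary of rules "causes $F$ if $C$". Here $F$ is a literal and $C$ is a consistent term that does not contain $F$. The vocabulary includes the unconditional rule for every literal.

A model gives each action a subset of these rules. It also gives each action a precondition, chosen from a fixed set of formulas that includes *true*. An action fails if its precondition is false or two activated rules conflict. A failure leaves the state unchanged and is reported to the agent.

Observations are terms, and the initial state is observed fully. Each fluent $f$ has a *period* $k_f\ge1$: it is observed at least once in any $k_f$ consecutive steps. In this section, $B(m)$ counts only the belief states of traces that respect the periods.

**Definition 5.1** *A fluent $g\ne f$ is a **parent** of $f$ if some rule in the vocabulary mentions $g$ in its condition and $f$ in its effect. The **hidden causal graph** $\Gamma$ has the fluents with $k_f\ge2$ as vertices, with edges from parents to children. If $\Gamma$ is acyclic, let*
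$$K=1+\max_{\text{paths }Q\text{ of }\Gamma}\ \sum_{f\in Q}(k_f-1),$$
*where the empty path is allowed.*

**Theorem 5.2** *If $\Gamma$ is acyclic, then $B(m)=\Theta(m^K)$. Otherwise $B(m)=2^{\Theta(m)}$.*

INTUITION: A difference between two models stays unseen only by moving to a new fluent before the old one is observed. Every action executed during that time can take part in the resulting constraint.

PROOF *Upper bounds.* There are $2^{O(m)}$ models, which gives the exponential bound. Suppose that $\Gamma$ is acyclic.

For a model $R$, define a *local value* $v_R(f,t)$. If $f$ is observed at time $t$, it is the observed value. Otherwise, if $a_t$ failed, it is $v_R(f,t-1)$. In the remaining case, apply $R$'s rules for $a_t$ to the local values of $f$ and its parents at time $t-1$, resolving a conflict as *true*.

This recursion follows chains of unobserved fluent–time pairs. Such a chain traverses a path of $\Gamma$ and spends at most $k_f-1$ steps at each fluent $f$. So it has at most $K-1$ pairs. Hence $v_R(\cdot,t)$ depends only on $R$, the last $K-1$ actions with their failure reports, and the last $K$ observations.

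Say that $R$ *passes* step $t$ if, from state $v_R(\cdot,t-1)$, it predicts the reported success or failure of $a_t$ and a next state satisfying $o_t$. By induction on $t$, a model is consistent exactly when it passes every step, and its state is then $v_R(\cdot,t)$.

Whether $R$ passes step $t$ depends only on the *window* of the last $K$ actions, their reports, and the last $K+1$ observations. There are $O(m^K)$ possible windows, including the shorter ones at the start. We keep one bit per window, recording whether it has occurred, and we keep the latest window. These data determine the belief state.

*Lower bounds.* If $\Gamma$ is acyclic, let $f_1,\dots,f_{K-1}$ traverse a heaviest path, repeating each fluent $f$ exactly $k_f-1$ times. If $\Gamma$ has a cycle, set $K=\lfloor m/2\rfloor$ and let the sequence go around the cycle, one step per fluent. Put $f_K=f_{K-1}$, or choose any fluent if $K=1$.

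We construct states $x_1,\dots,x_K$, and write $y_t$ for $x_t$ with $f_t$ flipped. The rule set $\mathit{off}_t$ sets the state to $x_t$ unconditionally. The rule set $\mathit{on}_1$ sets it to $y_1$ unconditionally.

For $t\ge2$, the rule set $\mathit{on}_t$ will take $x_{t-1}$ to $x_t$ and $y_{t-1}$ to $y_t$. It sets all fluents other than $f_t$ unconditionally, so their values in $x_t$ remain free for the next stage. For $f_t$ there are two cases.

- If $f_t=f_{t-1}$, it has no rule for $f_t$.
- Otherwise it uses a rule "causes $F$ if $C$" that witnesses the edge $f_{t-1}\to f_t$. Choose the free values of $x_{t-1}$ so that $F$ is false and every literal of $C$ not on $f_{t-1}$ is true. The rule then fires in exactly one of $x_{t-1}$ and $y_{t-1}$.

In both cases $f_t$ receives opposite values from the two states. We define its value in $x_t$ to be the one obtained from $x_{t-1}$. No rules conflict, and all preconditions are *true*.

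Form $K$ layers of $n=\lfloor m/K\rfloor$ actions $a_{t,1},\dots,a_{t,n}$. For $i\in\{1,\dots,n\}^K$, let $R_i$ give $a_{t,i_t}$ the rules $\mathit{on}_t$, and give the rest of layer $t$ the rules $\mathit{off}_t$.

*Segment* $i$ executes $a_{1,i_1},\dots,a_{K,i_K}$. After step $t<K$ it reports $x_t$ with only $f_t$ hidden. After step $K$ it reports all of $x_K$. Any concatenation of segments respects the periods and is consistent with the all-off model.

During segment $i$, the model $R_j$ is in state $y_t$ if $i$ and $j$ agree on their first $t$ coordinates, and in state $x_t$ otherwise. So the segment eliminates $R_i$ and no other $R_j$. Different sets of segments therefore give different belief states, and $B(m)\ge n^K$. This is $\Omega(m^K)$ in the acyclic case and $2^{\Omega(m)}$ in the cyclic case. ∎

COMPLEXITY The upper bound also scales to many fluents. Suppose that actions succeed, preconditions are terms, and each fluent has at most $\delta$ parents. Passing a step is then a conjunction of one check per fluent. The check for $f$ reads only $f$ and its ancestors within distance $K$. One table per fluent takes $O(|P|m^K)$ bits in total, with a constant depending only on $\delta$ and $K$.

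EXAMPLE Let every period be $k\ge2$. For STRIPS, the graph has no edges and the exponent is $k$. Thus the exponent of the $k$-CNF bound of Shahaf, Chang, and Amir is optimal. For a fixed set of fluents, it remains $k$ with failures and unknown preconditions.

In their Briefcase domain, allowing the edges from *in-BC* to *at* raises the exponent to $2k-1$. Allowing the reverse edges as well makes the size exponential.

## 6 Conclusion

We have characterized indefinite compactness in two settings. Under unrestricted observations it holds exactly for $p$-groups, where the Loewy length determines how many observations must be kept. Under periodic observations it holds exactly for acyclic hidden causal graphs, where a heaviest path determines the number of bits. The lower bounds on bits apply to every exact representation, including DAGs, CNFs, and BDDs.

Two quantitative questions remain. For $p$-groups, our count of observations is tight, but our bounds on bits differ by a factor of $m$. For noncyclic nilpotent groups with several primes, we have proved superpolynomial growth but have not ruled out exponential growth.
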